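# Exact Estimation Exponents for Memoryless Sources with Superlogarithmic Coding Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A universal code with redundancy $R(n)$ is known to preclude estimating a $k$-dimensional parameter with error much smaller than $e^{-R(n)/k}$. We find the true exponents for memoryless sources on a countable alphabet with a summable envelope, when $R$ is concave, sublinear, and superlogarithmic. No smoothness in the parameter is assumed. For every estimator and almost every parameter value, the exponent of the $s$th moment of the error is, to first order and along a subsequence, at most $(1+\rho)R(n/(1+\rho))-R(n)$, where $\rho=s/k$. For convergence in probability, the corresponding exponent is $[R(n)-nR'(n)]/k$. For each such $R$, one family and one estimator attain all these exponents along the full sequence. The main tool is a zero-rate error bound for testing mixtures of memoryless sources. We also show that a monotone rate $1/\lambda_n$ is achievable on a set of positive volume, in some family of stationary finite-alphabet sources, if and only if $\sum_n n^{-2}\ln\lambda_n<\infty$.**

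***Index Terms*—Parameter estimation, universal coding, redundancy, error exponents, infinite alphabets.**

## I. Introduction

Information measures have been used in roughly three ways to limit the accuracy of estimators. The first is to fix a prior and a sample size, and to compare the information in the data with the information that an accurate estimate must carry (see, e.g., Yang and Barron [1], Xu and Raginsky [2], and Esposito *et al.* [3]). This gives Bayesian and minimax bounds under weak assumptions.

The second is *universal coding*, which gives statements about most parameter values. Rissanen [4] showed that accurate estimators force large redundancy, and related results are due to Merhav and Feder [5] and to Barron and Hengartner [6]. Merhav [7] turned the argument around. If a family with $k$ parameters has worst-case redundancy $R(n)$ on blocks of length $n$, then outside a set of small volume, the error of any estimator is at least of order $e^{-R(n)/k}$, and its $s$th moment is at least of order $e^{-sR(n)/k}$. In a similar spirit, Dębowski [8] bounded the power-law exponent of the number of digits that can be inferred from a stationary text by that of the mutual information between adjacent blocks.

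The third is to use the fact that one system must serve *many receivers*. This is the theme of robust analog modulation (Ziv [9], Reznic *et al.* [10], Taherzadeh and Khandani [11]) and of priority encoding [12]. For example, Köken and Tuncel [13] showed that a finite-energy signal in Gaussian noise cannot give a distortion that decays exponentially with the signal-to-noise ratio. These results concern specific channels.

The tradeoff raised in [7] has thus been known from one side. Given only that a family has redundancy $R(n)$, how accurately *can* its parameter be estimated? For logarithmic redundancy, smooth models already attain the exponent of [7]. But redundancy may grow like a power of $n$ on infinite alphabets [14], and for stationary sources it admits no universal sublinear bound [15]. As far as we know, no exponent better than that of [7] has been derived from the redundancy alone.

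We answer the question for memoryless sources with a summable envelope, and for every concave $R$ that grows faster than $\ln n$ and more slowly than $n$. The optimal exponent of the $s$th moment is

$$(1+\rho)R\Big(\frac{n}{1+\rho}\Big)-R(n),\qquad \rho=\frac sk,$$

in place of $\rho R(n)$. For convergence in probability, $R(n)$ is replaced by $R(n)-nR'(n)$. The reason is that a memoryless source cannot schedule its disclosures. Digits of the parameter that will become estimable later are already leaking now, and the code pays for them before the estimator can use them.

A source with memory can hide such digits, and for stationary sources we show that the exponent of [7] is attained whenever $R$ is concave and $\sum_n R(n)/n^2<\infty$. There is, however, a limit that no stationary finite-alphabet family can pass. An error of $\exp(-n/\ln^2 n)$ is possible, while $\exp(-n/\ln n)$ is possible only on a set of Hausdorff dimension zero.

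Our bounds in probability accumulate information over many sample sizes, an idea found in [8], [10], [12], and [13]. The moment bound needs more, because moments are governed by exponentially rare errors. Its proof splits the sample in two, as in the straight-line bound of Shannon, Gallager, and Berlekamp [16]. The second part then calls for a zero-rate bound in which each hypothesis is a *mixture* of memoryless sources, and this bound is the main new tool. It combines correlated sampling [17], sequential coupling in the spirit of Marton [18], and a symmetrization modeled on that of Komlós [19], whose use for zero-rate bounds is due to Blinovsky [20].

Three restrictions should be kept in mind. The exponents are determined to first order. The lower bounds hold along a subsequence, which is unavoidable (Section III). Finally, the tradeoff is exact over all families with a given redundancy, and a particular family may do worse.

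## II. Results

Let $\{P_\theta,\ \theta\in\Theta\}$ be a family of sources that depends measurably on a parameter in a Borel set $\Theta\subseteq\mathbb R^k$. Until Theorem 4, the sources are memoryless, with probability mass functions (PMFs) $p_\theta$ on a countable alphabet $\mathcal X$. An estimator $\hat\theta_n$ is any map from $\mathcal X^n$ to $\mathbb R^k$. A length function $L_n$ satisfies $\sum_{x^n}e^{-L_n(x^n)}\le1$, and its unnormalized *redundancy* is

$$D_n(\theta)=E_\theta\big[L_n(X^n)+\ln p_\theta(X^n)\big].$$

The *worst-case redundancy* [21] is

$$R_n^*=\ln\sum_{x^n}\sup_\theta p_\theta(x^n).$$

If it is finite, some code has $D_n(\theta)\le R_n^*$ for all $\theta$. We say that the family has a *summable envelope* if

$$K\triangleq\sum_{x}\sup_\theta p_\theta(x)<\infty. \tag{1}$$

Since $R_1^*\le R_n^*\le nR_1^*$, this is exactly the finiteness assumption of [7, Theorem 2 and Corollary 1].

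Call a nonnegative concave function $R$ on $(0,\infty)$ *admissible* if $R(t)/t\to0$ and $R(t)/\ln t\to\infty$ as $t\to\infty$. With $R'$ denoting the right derivative, define

$$S(t)=R(t)-tR'(t),\qquad \Phi_\rho(t)=(1+\rho)R\Big(\frac t{1+\rho}\Big)-R(t). \tag{2}$$

The function $S$ is nonnegative, nondecreasing, and right-continuous. Since $(R(t)/t)'=-S(t)/t^2$,

$$R(t)=t\int_t^\infty\frac{S(u)}{u^2}\,du,\qquad \Phi_\rho(t)=\int_1^{1+\rho}S(t/y)\,dy. \tag{3}$$

Hence $S$ and $\Phi_\rho$ increase to infinity, and $\Phi_\rho\le\rho S\le\rho R$.

*Theorem 1:* Let $R$ be admissible. Suppose that a family of memoryless sources satisfies (1) and has codes with $\limsup_n D_n(\theta)/R(n)\le1$ for every $\theta$. Then for every sequence of estimators, every $\zeta>1$, and every $s>0$, the following hold for Lebesgue-almost every $\theta\in\Theta$:

a) $\displaystyle\liminf_{n\to\infty}P_\theta\big\{\|\hat\theta_n-\theta\|\le e^{-\zeta S(n)/k}\big\}=0$;

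b) $E_\theta\|\hat\theta_n-\theta\|^s>e^{-\zeta\Phi_{s/k}(n)}$ for infinitely many $n$.

All proofs are given in the Appendix. Neither exponent can be improved, even if the hypothesis is strengthened to a bound on the worst-case redundancy.

*Theorem 2:* For every admissible $R$, there is a family of memoryless sources on a countable alphabet, with $\Theta=[0,1)^k$, that satisfies (1) and $R_n^*\le(1+o(1))R(n)$. It has a sequence of estimators such that, uniformly in $\theta$,

a) $P_\theta\{\|\hat\theta_n-\theta\|\le e^{-(1-o(1))S(n)/k}\}\to1$;

b) $E_\theta\|\hat\theta_n-\theta\|^s\le e^{-(1-o(1))\Phi_{s/k}(n)}$ for every $s>0$.

The two theorems give a meaning to the decomposition $R(n)=S(n)+nR'(n)$. In the extremal family, the first term describes the digits that can already be estimated, and the second is the cost of those that cannot. Each observation in that family rules out a random collection of dyadic cubes, and the estimator picks a cube that has not been ruled out.

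Part b) of Theorem 1 rests on the following result. Here $P^N$ is the law of the first $N$ letters, and $D(\cdot\|\cdot)$ is the divergence.

*Theorem 3:* For every $0<\epsilon<1$, there are an integer $M$ and constants $c,C>0$ with the following property. Let $P_1,\dots,P_M$ be mixtures of memoryless sources on a countable alphabet, let $q$ be a PMF, and let $N\ge(1+\epsilon)n$. If

$$D(P_i^N\|q^N)\le\Delta\le cN,\qquad i=1,\dots,M,$$

then every test $\hat\imath:\mathcal X^n\to\{1,\dots,M\}$ satisfies

$$\max_i P_i\{\hat\imath(X^n)\ne i\}\ge e^{-(1+\epsilon)\Delta-C}. \tag{4}$$

The point is that $\Delta$ bounds the divergences of the mixtures, which may be much smaller than those of their components. For sharpness, let each letter be a random subset of $\{1,\dots,M\}$ that omits the true index and contains each other index independently with a small probability $\gamma$. One may then take $\Delta=-N\ln(1-\gamma)$, while the error probability is at most $M(1-\gamma)^n$.

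We now turn to sources with memory.

*Theorem 4:* Let $\lambda_n\ge1$ be nondecreasing and unbounded.

a) Let every $P_\theta$ be stationary. Suppose that the alphabet is finite or, more generally, that it is standard Borel and $D(P_\theta^n\|q^n)=O(n)$ for every $\theta$ and a fixed probability measure $q$. If $\sum_n n^{-2}\ln\lambda_n=\infty$, then for every sequence of estimators and every $A>0$,

$$\liminf_{n\to\infty}P_\theta\{\lambda_n\|\hat\theta_n-\theta\|\le A\}=0$$

outside a set of Hausdorff dimension zero.

b) If $\sum_n n^{-2}\ln\lambda_n<\infty$, there are stationary ergodic sources on eight letters, indexed by $\Theta=[0,1)^k$, and estimators such that $\lambda_n\|\hat\theta_n-\theta\|\le1$ with probability one, for all $\theta$ and all large $n$. Moreover, $R_n^*\le k\ln\lambda_{n'}+O(1)$ for some $n'=(1+o(1))n$.

Taking $\lambda_n=e^{R(n)/k}$, with $R$ admissible and $\sum_n R(n)/n^2<\infty$, we see that the exponents of [7] are exact for stationary sources. Thus the improvement in Theorem 1 is a consequence of memorylessness.

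## III. Examples

Let $R(t)=At^\beta$ with $0<\beta<1$. Then

$$S(n)=(1-\beta)R(n),\qquad \Phi_\rho(n)=\big[(1+\rho)^{1-\beta}-1\big]R(n).$$

For a scalar parameter and $R(n)=\sqrt n$, the bound of [7] allows a mean-square error of $e^{-2\sqrt n}$, and a stationary family attains it. For memoryless families satisfying (1), the best exponent of the mean-square error is $(\sqrt3-1)\sqrt n$. The best exponent of the squared error in probability lies between the two, at $\sqrt n$.

Next let $R(t)=t/\ln t$ for large $t$. Then $S(n)\sim n/\ln^2n$ and $\Phi_\rho(n)\sim\ln(1+\rho)\,n/\ln^2n$, so even the order of the exponent differs from that in [7]. At the other end, formula (2) applied to $R(t)=\beta\ln t$ gives $S=R-O(1)$ and $\Phi_\rho=\rho R-O(1)$. This explains why the gap is not seen in smooth models.

To see that Theorem 1 needs subsequences, take integers $n_i$ with $n_{i+1}/n_i\to\infty$, and let

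$$\tilde S(t)=\ln^2(1+t)+\sum_i n_i^\beta\,1\{t\ge n_i\}.$$

The function $\tilde R$ defined from $\tilde S$ by (3) is admissible, and

$$\tilde R(t)=O(\ln^2t)+\sum_i n_i^\beta\min(1,t/n_i)\le(1+o(1))t^\beta.$$

By Theorem 2, a family with this redundancy has exponent $n_i^\beta/k$ in probability at $n=n_i$, and moment exponent $\rho n_i^\beta$ at $n=\lceil(1+\rho)n_i\rceil$. Both exceed the exponents of Theorem 1 for $R(t)=t^\beta$ by a constant factor.

Finally, let $X_t=Y_t+Z_t$. Here $Z_t$ is white Gaussian noise with variance $\sigma^2>0$, and $Y_t$ is an independent stationary signal of finite power whose law depends measurably on $\theta$. For instance, $Y_t$ may be an orbit of a chaotic map started from an invariant measure. If $q$ is the law of $Z_1$, convexity gives $D(P_\theta^n\|q^n)\le nE_\theta Y_1^2/(2\sigma^2)$. By Theorem 4, the rate $\exp(-n/\ln n)$ fails outside a set of dimension zero, however sensitive the dynamics may be to $\theta$.

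## Appendix

Throughout, $b=k\ln2$, and $Q_j(\theta)$ is the half-open dyadic cube of *level* $j$ that contains $\theta$. Its side is $2^{-j}$ and its volume is $e^{-bj}$. The letter $C$ denotes constants that do not depend on the sample sizes. We write

$$\psi(u)=u\ln u-u+1$$

and use the elementary inequalities

$$(\sqrt u-1)^2\le\psi(u)\le(u-1)^2,\qquad u\ln^2u\le(2+\ln^+u)\,\psi(u). \tag{A.1}$$

### Proof of Theorem 1

Suppose that a) or b) fails on a set of positive measure. Put $\rho=s/k$ and fix $1<\zeta_1<\zeta$. There are then $n_0$, $p>0$, and a set $\Theta_0$ of positive measure inside one cube of level $0$, such that for all $\theta\in\Theta_0$ and $n\ge n_0$ we have $D_n(\theta)\le\zeta_1R(n)$ and, in the two respective cases,

$$P_\theta\{\|\hat\theta_n-\theta\|\le e^{-\zeta S(n)/k}\}\ge p, \tag{A.2}$$

$$E_\theta\|\hat\theta_n-\theta\|^s\le e^{-\zeta\Phi_\rho(n)}. \tag{A.3}$$

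Let $\theta$ have the uniform distribution $\pi$ on $\Theta_0$, and put $I(n)=I(\theta;X^n)$. Then $I(n)\le\zeta_1R(n)$ for $n\ge n_0$. Since the letters are i.i.d. given $\theta$, the increments $I(\theta;X_{n+1}|X^n)$ are nonincreasing. The same is true conditionally on any function of $\theta$.

Extend $I$ by linear interpolation, and let $J(t)=I(t)-tI'(t)$. This function is nonnegative, nondecreasing, and constant on each interval $[m,m+1)$. Also let

$$\tau(t)=R(t)^{3/4}(\ln t)^{1/4}.$$

For every $c>0$, the averaging operation $g\mapsto n\int_n^\infty g(t)t^{-2}dt$ sends

$$S(ct)\mapsto R(cn),\qquad J(ct)\mapsto I(cn),\qquad \tau(t)\mapsto O(\tau(n))=o(R(n)). \tag{A.4}$$

The first two relations follow as in (3). The third follows from $R(t)\le(t/n)R(n)$ for $t\ge n$.

The following lemma locates a level at which the posterior is still spread out.

*Lemma 1:* Fix $0<\epsilon<1$. For every large integer $m$, there is a nonnegative integer-valued function $\ell(\theta)$ such that

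$$bE\ell\le J((1+\epsilon)m)+C\tau(m),\qquad \Pr\big\{\pi(Q_{\ell(\theta)}(\theta)\,|\,X^m)>1/m\big\}=o(1).$$

*Proof:* Write $\tau=\tau(m)$ and $F_j=-\ln\pi(Q_j(\theta)|X^m)$. We first bound the fluctuations of $F_j$ for a fixed $j$. Omitting $X_m$ from the sample changes $F_j$ by $\ln r$, where

$$r=\frac{P(X_m|X^{m-1},Q_j(\theta))}{P(X_m|X^{m-1})}.$$

By symmetry and the Efron–Stein inequality [22, Theorem 3.1], applied given $\theta$,

$$E\operatorname{Var}_\theta F_j\le mE\ln^2r.$$

We have $E\ln r\le I(\theta;X_m|X^{m-1})\le I(m)/m$. The numerator of $r$ is at most $\sup_\theta p_\theta(X_m)$, so (1) gives $\Pr\{r>e^y\}\le Ke^{-y}$. Use this tail bound on $\{r>m^2\}$. On the complement, use the last inequality of (A.1), integrated with $X_m$ drawn from the denominator of $r$. Under that law, $\psi(r)$ has mean $E\ln r$. This yields

$$E\operatorname{Var}_\theta F_j\le(2+2\ln m)I(m)+C\le CR(m)\ln m. \tag{A.5}$$

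Now $F_0=0$, and with $P^m$ denoting the marginal law of $X^m$,

$$E_\theta F_j\ge-\ln\pi(Q_j(\theta))-D(P_\theta^m\|P^m)\ge bj-C-D(P_\theta^m\|P^m).$$

Let $j(\theta)$ be the largest multiple of $\lceil\tau\rceil$ with $E_\theta F_j\le2\tau$, and put $\ell(\theta)=j(\theta)+\lceil\tau\rceil$. The last display shows that $E\ell=O(R(m))$.

Let $\omega=R(m)/\ln m\to\infty$, so that $\tau=R(m)\omega^{-1/4}\ge\ln m$. With probability $1-O(\omega^{-1/8})$, the level $\ell$ is among the $O(\omega^{3/8})$ multiples of $\lceil\tau\rceil$ below $R(m)\omega^{1/8}$. By (A.5) and Chebyshev's inequality, the probability that $|F_j-E_\theta F_j|>\tau$ at one of these levels is $O(\omega^{3/8}\omega^{-1/2})$. Since $E_\theta F_\ell>2\tau$, we get $F_\ell\ge\ln m$ with probability $1-o(1)$. This is the second assertion.

For the first, let $W=Q_{j(\theta)}(\theta)$. Each value of $W$ at level $j$ has probability at most $Ce^{-bj}$, so $H(W)\ge bEj(\theta)-C$. Encoding first the level and then the cube, by its posterior probability, gives

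$$H(W|X^m)\le H(j(\theta))+2\tau\le C\tau.$$

Here we used $H(j(\theta))\le1+\ln(1+Ej(\theta))=O(\ln m)$. By concavity given $W$, for $t=(1+\epsilon)m$,

$$I(t)\le H(W)+(1+\epsilon)I(\theta;X^m|W)\le H(W)+(1+\epsilon)\big[I(m)-H(W)+C\tau\big].$$

On the other hand, $(1+\epsilon)I(m)-I(t)=\int_1^{1+\epsilon}J(t/y)\,dy\le\epsilon J(t)$. Hence $H(W)\le J(t)+C\tau$, which proves the lemma. ∎

*Part a).* Consider the event that $b\ell(\theta)\le\zeta S(m)$ and $\|\hat\theta_m-\theta\|\le e^{-\zeta S(m)/k}$. On this event, $Q_{\ell(\theta)}(\theta)$ belongs to a list, determined by $X^m$, of at most $3^k(1+\zeta S(m)/b)=o(m)$ cubes. By Lemma 1, the event has probability $o(1)$. By (A.2), its probability is at least $p\,\pi\{b\ell\le\zeta S(m)\}$. Thus $bE\ell\ge(\zeta-o(1))S(m)$.

Taking $m=\lceil t\rceil$ in Lemma 1, we obtain

$$J((1+2\epsilon)t)\ge(\zeta-o(1))S(t)-C\tau(t).$$

By (A.4) and concavity, $(1+2\epsilon)I(n)\ge(\zeta-o(1))R(n)$. For small $\epsilon$, this contradicts $I(n)\le\zeta_1R(n)$.

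*Part b).* Put $a=1+\rho$ and $\eta=1+2\epsilon$. For a large real $t$, let

$$m=\lfloor t\rfloor,\qquad n=\lceil a(m+1)\rceil,\qquad N=\lceil(1+\epsilon)n\rceil\le\eta am.$$

Given $X^m=x$, let $q_x$ be the law of $X_{m+1}$, and let $P_x$ be the law of $Y=(X_{m+1},\dots,X_N)$. The mean of $D(P_x\|q_x^{N-m})$ is

$$\begin{aligned}\Gamma&=(N-m)I'(m)-[I(N)-I(m)]=\int_1^{N/m}[J(N/y)-J(m)]\,dy\\&\le\eta\int_{1/\eta}^{a}[J(at/y)-J(t)]\,dy.\end{aligned} \tag{A.6}$$

Define

$$d(\theta,x)=E_\theta\ln^+\frac{P_x(Y)}{q_x^{N-m}(Y)}.$$

The negative part of a log-likelihood ratio has mean at most one, so $Ed\le\Gamma+1$. Let $\ell$ be as in Lemma 1, and put $B=\rho bE\ell+\Gamma+1$. Since $\Gamma\le NI(m)/m$, we have $B=o(n)$.

By Markov's inequality, $\rho b\ell+d\le(1+\epsilon)B$ with probability at least $\epsilon/2$. Divide the resulting range of $\rho b\ell$ into at most $3/\epsilon$ intervals of length $\epsilon B$, and choose the most likely one. This gives an integer $\ell_0\ge0$ and a number $d_0\ge0$ with

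$$\rho b\ell_0+d_0\le\eta B,\qquad \Pr\{\ell\le\ell_0,\ d\le d_0\}\ge\epsilon^2/6. \tag{A.7}$$

From the event in (A.7), remove the exceptional event of Lemma 1. Also remove the event

$$E_\theta\big[\|\hat\theta_n-\theta\|^s\,\big|\,X^m\big]>ne^{-\zeta\Phi_\rho(n)},$$

whose probability is at most $1/n$ by (A.3). What remains has probability at least $\epsilon^2/7$. Fix a string $x$ for which its section $G\subseteq\Theta_0$ has posterior probability at least $\epsilon^2/7$.

Every cube of level $\ell_0$ that meets $G$ has posterior probability at most $1/m$. Sort these cubes into $2^k$ classes by the parities of their integer coordinates, keep the class that carries the most mass of $G$, and divide it into groups. With $M$ as in Theorem 3, we obtain sets $G_1,\dots,G_M\subseteq G$ at mutual distance at least $2^{-\ell_0}$, each of posterior probability at least $\kappa=\epsilon^2/(14\cdot2^kM)$.

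Let $P_i$ be the mixture of the sources under the posterior conditioned on $G_i$. Then $P_i^{N-m}\le P_x/\kappa$, so

$$D(P_i^{N-m}\|q_x^{N-m})\le d_0+\ln(1/\kappa)=o(N-m).$$

Consider the test that reads $n-m$ letters, appends them to $x$, and selects the set $G_i$ nearest to $\hat\theta_n$. By Markov's inequality, each of its error probabilities is at most $2^{s(\ell_0+1)}ne^{-\zeta\Phi_\rho(n)}$. Since $N-m\ge(1+\epsilon)(n-m)$ and $s\ln2=\rho b$, Theorem 3 and (A.7) give

$$\zeta\Phi_\rho(n)\le\rho b\ell_0+(1+\epsilon)d_0+\ln n+C\le\eta^2B+\ln n+C.$$

Using $n\ge at$, (3), (A.6), and Lemma 1, we find that for all large $t$,

$$\zeta\int_1^aS(at/y)\,dy\le\eta^2\Big[\rho J(\eta t)+\eta\int_{1/\eta}^a[J(at/y)-J(t)]\,dy\Big]+C\tau(t).$$

Now apply the averaging (A.4) from a large point $\nu$. Since $I(\eta\nu)\le\eta I(\nu)$ and $a-1/\eta\ge\rho$, the first term in the brackets is cancelled by the negative part of the second. Therefore

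$$\zeta\int_1^aR(a\nu/y)\,dy\le\eta^3\zeta_1\int_{1/\eta}^aR(a\nu/y)\,dy+o(R(\nu)).$$

The integral over $[1/\eta,1]$ is at most $2\epsilon aR(\nu)$, and the integral over $[1,a]$ is at least $\rho R(\nu)$. Hence $\zeta\le\eta^3\zeta_1(1+2\epsilon a/\rho)$, which is false for small $\epsilon$. ∎

### Proof of Theorem 2

For $j\ge1$, let $t_j=\inf\{t\ge1:S(t)\ge bj\}$. For $t\ge1$, exactly $\lfloor S(t)/b\rfloor$ indices satisfy $t_j\le t$. Thus

$$\sum_jb\min(1,n/t_j)=n\int_n^\infty b\lfloor S(t)/b\rfloor\,t^{-2}dt\le R(n). \tag{A.8}$$

In particular, the numbers $c_j=b(1+j^{-1/2})/t_j$ are summable. Choose positive $\gamma_j\to0$ and $j_0$ so that $\gamma_j\le1/2$ for $j>j_0$ and $\sum_{j>j_0}c_j/\gamma_j\le1$.

A letter is generated as follows. A level $j>j_0$ is selected with probability $c_j/\gamma_j$, and with the remaining probability the letter is a blank. If $j$ is selected, the letter is $(j,Z)$, where $Z$ is a random set of level-$j$ cubes in $[0,1)^k$. The set $Z$ omits $Q_j(\theta)$ and contains each other cube independently with probability $\gamma_j$.

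Let $q$ be the same law with no cube exempted. Then

$$\frac{p_\theta(j,Z)}{q(j,Z)}=\frac{1\{Q_j(\theta)\notin Z\}}{1-\gamma_j}\le2,$$

so (1) holds.

Let $l=\lfloor S(n)/b\rfloor$, with $n$ so large that $l>j_0$. As $\theta$ ranges over one cube of level $l$, the probabilities of the blank and of the letters with $j\le l$ do not change. The envelope over that cube therefore has total mass at most $1+\sum_{j>l}c_j/(1-\gamma_j)$. By (A.8),

$$R_n^*\le bl+n\sum_{j>l}\frac{c_j}{1-\gamma_j}\le(1+o(1))R(n).$$

Say that a cube of level $l$ *survives* if no cube containing it appears in any of the $n$ letters. The true cube always survives. Let $\hat\theta_n$ be the center of the first surviving cube in a fixed order.

Let $i^*$ be the largest level, up to $l$, at which $\hat\theta_n$ and $\theta$ share a cube, or $j_0$ if that is larger. Then $\|\hat\theta_n-\theta\|\le C2^{-i^*}$. At most $Ce^{b(l-i)}$ cubes give $i^*=i$, and each survives with probability $(1-\sum_{i<j\le l}c_j)^n$. Hence

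$$P_\theta\{i^*=i\}\le C\exp\Big\{-\sum_{i<j\le l}(nc_j-b)\Big\}. \tag{A.9}$$

For $j\le l$, we have $nc_j-b\ge bl^{-1/2}$. So $P_\theta\{i^*\le l-l^{3/4}\}\le Cl\exp(-bl^{1/4})\to0$, which proves a).

For b), let $\rho=s/k$. By (A.9),

$$E_\theta\|\hat\theta_n-\theta\|^s\le C\sum_{i=j_0}^le^{-v_i},\qquad v_i=\rho bi+b\sum_{i<j\le l}\Big(\frac n{t_j}-1\Big).$$

We have $v_i\ge\rho bi$, and also

$$v_i\ge b\sum_{j\le l}\min\Big(\rho,\frac n{t_j}-1\Big)=\int_1^{1+\rho}b\lfloor S(n/y)/b\rfloor\,dy\ge\Phi_\rho(n)-\rho b.$$

The sum is therefore at most $C(1+\Phi_\rho(n))e^{-\Phi_\rho(n)}$. ∎

### Proof of Theorem 3

We shall generate all the sources together and apply the test to the letters on which two of them agree. The cost of thinning an intensity $u$ down to $\min(u,v)$ will be

$$f(u,v)=u\,\psi(\min(1,v/u))=\iint_{v<\alpha<\beta<u}\frac{d\alpha\,d\beta}\beta,$$

with $f(0,v)=0$. The function $f$ is homogeneous of degree one, and by (A.1),

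$$f(u,v)\le4(\sqrt u-\sqrt v)^2\le8[\psi(u)+\psi(v)]. \tag{A.10}$$

The next lemma is a Plotkin-type bound in which the order of the pair is prescribed.

*Lemma 2:* Let $u_1,\dots,u_{2^r}$ be nonnegative functions on a finite set with a measure, and suppose that $\int\psi(u_i)\le D$ for all $i$. Then there are $i<j$ with

$$\int f(u_i,u_j)\le(1+40r^{-1/4})D.$$

*Proof:* First let $U,U'$ be i.i.d., nonnegative, and bounded, and put $w(\beta)=E\min(U,\beta)$. Then $w'(\beta)=\Pr\{U>\beta\}$, and

$$\begin{aligned}Ef(U,U')&=\int_0^\infty w'(\beta)\Big(1-\frac{w(\beta)}\beta\Big)d\beta\le\int_0^\infty w'(\beta)\ln\frac\beta{w(\beta)}\,d\beta\\&=E\psi(U)-\psi(EU)\le E\psi(U).\end{aligned} \tag{A.11}$$

Choose one of the lengths $2,4,\dots,2^r$ uniformly, and then a dyadic block $\mathcal B$ of indices of that length uniformly. Given $\mathcal B$, draw four indices independently and uniformly: $i$ from its left half, $j$ from its right half, and $i',j'$ from all of $\mathcal B$. By (A.11), $E\int f(u_{i'},u_{j'})\le D$. It suffices to show that replacing $(i',j')$ by $(i,j)$ changes this mean by at most $40r^{-1/4}D$.

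Let $\langle\cdot\rangle$ denote the uniform average over indices. For a function $g$ of the index, write its averages on the two halves of $\mathcal B$ as $g_{\mathcal B}\pm\partial g$. Orthogonality of the Haar functions gives $E(\partial g)^2\le\langle g^2\rangle/r$. Therefore, for any $g$ and $h$,

$$|Eg(i)h(j)-Eg(i')h(j')|\le3r^{-1/2}\langle g^2\rangle^{1/2}\langle h^2\rangle^{1/2}. \tag{A.12}$$

If $g$ or $h$ is constant, the factor $3$ may be omitted.

Put $\chi_u(y)=1\{y<\ln u\}-1\{y<0\}$. Substituting $\alpha=e^x$ and $\beta=e^y$ gives

$$f(u,v)=f(u,1)+f(1,v)-\iint_{x<y}\chi_u(y)\chi_v(x)e^x\,dx\,dy.$$

We also have $\psi(u)=\int|\chi_u(y)|\,|y|e^ydy$. By (A.10) and (A.12), the first two terms of $f$ together contribute at most $16r^{-1/2}D$ to the change.

For the third term, fix a point of the underlying set, and let $G(y)=\langle|\chi_{u_\cdot}(y)|\rangle$. By (A.12), the mean of $\chi_{u_i}(y)\chi_{u_j}(x)$ changes by at most $3r^{-1/2}[G(x)+G(y)]$. It also changes by at most $3\min(G(x),G(y))$, because the laws of $i$ and $j$ are at most twice the uniform law.

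Let $\delta=r^{-1/4}$. Use the bound $3G(y)$ where $|x|\le\delta|y|$, the bound $3G(x)$ where $|y|\le\delta|x|$, and the bound from (A.12) elsewhere. Since $e^x=\min(e^x,e^y)$ on the domain of integration, the total is at most

$$12\Big(\delta+\frac{r^{-1/2}}\delta\Big)\int G(y)|y|e^ydy=24r^{-1/4}\langle\psi(u_\cdot)\rangle.$$

Integrating over the underlying set proves the lemma. ∎

We now prove the theorem. Merging all but finitely many letters does not increase the divergences, and it changes the error probabilities by an arbitrarily small amount. We may therefore assume that $\mathcal X$ is finite and $q>0$. Suppose that all the error probabilities are at most $e^{-\mathcal E}$, with $\mathcal E$ finite. We must show that $\mathcal E\le(1+\epsilon)\Delta+C$.

Put $\epsilon_1=\epsilon/4$. Choose $r$, then $M$, then $\delta>0$, so that

$$40r^{-1/4}\le\epsilon_1,\qquad \epsilon_1M/4\ge2^{2^r},\qquad (M^2+1)\delta<\epsilon_1/4.$$

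*Step 1: The coupling.* Let $(\xi_t,h_t)$, $t\ge1$, be i.i.d. and uniform on $\mathcal X\times(0,1)$. Each source $i$ holds a string, initially empty. Let $\mu_{i,t}$ be the conditional PMF of the next letter under $P_i$, given the string held before time $t$. Source $i$ *accepts* $\xi_t$, and appends it, if $h_t\le\mu_{i,t}(\xi_t)$. At each time it accepts with conditional probability $1/|\mathcal X|$, and the accepted letters have law $P_i$.

Let $\sigma$ be the first time at which some string has length $N$, so that $E\sigma\le|\mathcal X|N$. Write $\sum^*$ for $|\mathcal X|^{-1}\sum_{t\le\sigma}\sum_x$, and define

$$\Delta_i={\sum}^*q\,\psi(\mu_{i,t}/q),\qquad C_{ij}={\sum}^*f(\mu_{i,t},\mu_{j,t}).$$

The chain rule gives $E\Delta_i\le\Delta$. By (A.10), $EC_{ij}\le16\Delta$.

The expected number of times $t\le\sigma$ at which exactly one of $i,j$ accepts is $E\sum^*|\mu_{i,t}-\mu_{j,t}|$. By the inequalities of Pinsker and Cauchy–Schwarz, this is at most $2\sqrt{2N\Delta}\le2\sqrt{2c}\,N$. Also, $N-n\ge\epsilon N/2$. Thus, if $c$ is small enough, then with probability at least $1-\delta$, at least $n$ letters have been accepted by all the sources by time $\sigma$.

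Let $Z_{ij}=Z_{ji}$ be the string of the first $n$ letters accepted by both $i$ and $j$. Let $\mathcal A_{ij}$ be the event that this string is complete by time $\sigma$ and $\hat\imath(Z_{ij})\ne i$.

*Step 2: The cost of an error.* We claim that for $i\ne j$, and a constant $C_1$ depending only on $\delta$,

$$\Pr\big\{\mathcal A_{ij},\ C_{ij}<\mathcal E-C_1(1+\sqrt\Delta)\big\}\le\delta. \tag{A.13}$$

To prove this, generate the same process in another way. First draw a PMF $p$ from the mixing distribution of $P_i$. Given $p$ and the past, draw $(\xi_t,h_t)$ with density $p(\xi)/\mu_{i,t}(\xi)$ on $\{h\le\mu_{i,t}(\xi)\}$ and density $1$ elsewhere, relative to the uniform law. Given $p$, the likelihood of a history is the probability of the string of source $i$ under $p$, divided by its probability under $P_i$. This averages to one over $p$, so the law of $(\xi_t,h_t)_{t\ge1}$ is unchanged.

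Let $\varphi_t=\min(1,\mu_{j,t}/\mu_{i,t})$, with $\varphi_t=1$ where $\mu_{i,t}=0$. Given $p$ and the past, source $i$ accepts the letter $x$ with probability $p(x)/|\mathcal X|$. Both sources accept it with probability $p(x)\varphi_t(x)/|\mathcal X|$.

Take the letters accepted by both sources up to time $t$, and continue them with independent letters drawn from $p$. Let $V_t$ be the probability that the test, applied to the first $n$ letters of this sequence, does not return $i$. Then $EV_0\le e^{-\mathcal E}$, and $V_\sigma=1$ on $\mathcal A_{ij}$. When both sources accept $x$, the value $V_{t-1}$ is multiplied by a factor $g_t(x)$ with $\sum_xp(x)g_t(x)=1$. Otherwise it does not change. Define

$$z_t=\frac1{|\mathcal X|}\sum_xp(x)[1-\varphi_t(x)],\qquad \Lambda_t=\sum_{u\le t}\big[1\{\text{both accept at }u\}\ln\varphi_u(\xi_u)+z_u\big].$$

Given $p$ and the past, the factor that multiplies $V_{t-1}e^{-\Lambda_{t-1}}$ at time $t$ has mean at most

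$$e^{-z_t}\Big[\frac1{|\mathcal X|}\sum_xp\,g_t+1-\frac1{|\mathcal X|}\sum_xp\,\varphi_t\Big]=e^{-z_t}(1+z_t)\le1.$$

So $V_te^{-\Lambda_t}$ is a nonnegative supermartingale, and for every $y>0$,

$$\Pr\{\mathcal A_{ij},\ \Lambda_\sigma<\mathcal E-y\}\le e^{-y}. \tag{A.14}$$

We compare $\Lambda_\sigma$ with $C_{ij}$ through the two sums

$$\Psi={\sum}^*p\,\psi(\varphi_t),\qquad \Psi'=\sum_{t\le\sigma}1\{i\text{ accepts at }t\}\,\psi(\varphi_t(\xi_t)).$$

In the filtration that includes $p$, the sum $\Psi$ is the compensator of both $\Lambda_\sigma$ and $\Psi'$. In the original filtration, the compensator of $\Psi'$ is $C_{ij}$. Hence $E\Psi=E\Psi'=EC_{ij}\le16\Delta$.

For $0\le\varphi\le1$, (A.1) gives $\varphi\ln^2\varphi\le2\psi(\varphi)$ and $\psi(\varphi)^2\le\psi(\varphi)$. By orthogonality of martingale increments,

$$E(\Lambda_\sigma-\Psi)^2\le32\Delta,\qquad E(\Psi'-\Psi)^2\le16\Delta,\qquad E(\Psi'-C_{ij})^2\le16\Delta.$$

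Thus $E|\Lambda_\sigma-C_{ij}|\le14\sqrt\Delta$. Together with (A.14) and Markov's inequality, this proves (A.13).

*Step 3: The choice of a pair.* Call $i$ *good* if $\Delta_i\le(1+\epsilon_1)(\Delta+1)$. Each index is good with probability at least $\epsilon_1/2$. Hence, with probability at least $\epsilon_1/4$, there are at least $\epsilon_1M/4$ good indices. By the choice of $\delta$, there is an outcome for which this happens, all the strings $Z_{ij}$ are complete by time $\sigma$, and none of the events in (A.13) occurs. Fix such an outcome.

Since $Z_{ij}=Z_{ji}$, at least one of $\mathcal A_{ij}$ and $\mathcal A_{ji}$ occurs for each pair. Choosing one of them defines a tournament on the good indices. Every tournament on $2^v$ vertices contains a transitive subtournament on $v$ vertices. After relabeling, there are therefore good indices $1,\dots,2^r$ such that $\mathcal A_{ij}$ occurs whenever $i<j$. For all these pairs,

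$$C_{ij}\ge\mathcal E-C_1(1+\sqrt\Delta).$$

Apply Lemma 2 to the functions $u_i(t,x)=\mu_{i,t}(x)/q(x)$, $t\le\sigma$, with weights $q(x)/|\mathcal X|$. It gives

$$\mathcal E\le(1+\epsilon_1)^2(\Delta+1)+C_1(1+\sqrt\Delta)\le(1+\epsilon)\Delta+C.\qquad∎$$

### Proof of Theorem 4

*Part a).* Suppose that the exceptional set has positive dimension. Then so does a Borel subset, contained in one cube of level $0$, on which

$$P_\theta\{\lambda_n\|\hat\theta_n-\theta\|\le A\}\ge p,\qquad D(P_\theta^n\|q^n)\le Cn$$

for all $n\ge n_0$, with fixed $p>0$, $C$, and $n_0$. By Frostman's lemma [23, Theorem 8.8], this subset carries a probability measure $\pi$ that gives mass at most $Cr^\alpha$ to every ball of radius $r$, for some $\alpha>0$.

Let $\theta$ have law $\pi$, and let $W=Q_j(\theta)$ with $j=\lfloor\log_2\lambda_n\rfloor$. Then $H(W)\le k\ln\lambda_n$. The event that $\hat\theta_n$ lies within $A/\lambda_n$ of the cube $W$ has probability at least $p$. If $W$ and $X^n$ were independent, its probability would be at most $C\lambda_n^{-\alpha}$. By the data processing inequality,

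$$I(W;X^n)\ge p\alpha\ln\lambda_n-C.$$

Let $P$ be the mixture of the sources under $\pi$, and put $G(n)=D(P^n\|q^n)$. By convexity, $0\le G(n)\le Cn$ for $n\ge n_0$. The process is stationary given $W$, and divergence from a product measure is superadditive. Hence, for every positive integer $v$,

$$G(vn)+I(W;X^{vn})\ge v\,[G(n)+I(W;X^n)].$$

Choose $v\ge2$ with $vp\alpha\ge k+1$. Since $I(W;X^{vn})\le k\ln\lambda_n$,

$$\frac{G(vn)}{vn}-\frac{G(n)}n\ge\frac{\ln\lambda_n-C}{vn}.$$

Summing over $n=v^i$ shows that $\sum_iv^{-i}\ln\lambda_{v^i}<\infty$. Since $\lambda_n$ is monotone, $\sum_nn^{-2}\ln\lambda_n<\infty$, a contradiction.

*Part b).* The construction adds a one-time pad to a Toeplitz sequence [24]. Interleave the binary digits of the coordinates of $\theta$ into a sequence $\beta_1,\beta_2,\dots$. The first $B_n=k\lceil\log_2(\sqrt k\lambda_n)\rceil$ of them determine $\theta$ to within $1/\lambda_n$. Let $n_j=\min\{n:B_n\ge j\}$. Then

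$$\sum_j\frac1{n_j}=\sum_n\frac{B_n}{n(n+1)}<\infty.$$

We can therefore choose powers of two $T_j=o(n_j)$ with $\sum_j1/T_j\le1$. By the converse part of Kraft's theorem, applied to binary expansions read from the least significant digit, there are pairwise disjoint residue classes $r_j\bmod T_j$. Let $d_j$ be the largest multiple of $T_j$ not exceeding $\max(0,n_j-T_j)$.

Let $U$ be a Haar-distributed $2$-adic integer, and let $\kappa_t$, $t\in\mathbb Z$, be independent fair bits, independent of $U$. The letter $X_t$ consists of three bits:

1. the parity of the $2$-adic valuation of $U+t$;
2. the key bit $\kappa_t$;
3. the bit $\kappa_{t-d_j}\oplus\beta_j$ if $U+t\equiv r_j\pmod{T_j}$ for some $j$, and $0$ otherwise.

This process is a factor of the product of an ergodic rotation and a Bernoulli shift. It is therefore stationary and ergodic.

For every power of two $T$, the first bits of $X_1,\dots,X_{2T}$ determine $U\bmod T$. Indeed, suppose that $U\bmod2^e$ is known, and consider four consecutive times at which $2^e$ divides $U+t$. They form two classes modulo $2^{e+1}$. In one class both valuations equal $e$, and in the other, one valuation equals $e+1$. The parities thus reveal $U\bmod2^{e+1}$.

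For large $n$ and all $j\le B_n$, we have $n\ge\max(2T_j,\,d_j+T_j)$. The sample then identifies a time $t\in(d_j,n]$ in the $j$th class. It also contains $\kappa_{t-d_j}$, so it determines $\beta_j$. This gives the required estimator.

Finally, each key bit is used for encryption at most once, because $T_j$ divides $d_j$ and the classes are disjoint. If $d_j\ge n$, then every key that hides $\beta_j$ in $X^n$ lies outside the sample. So the law of $X^n$ depends only on the digits with $d_j<n$. Since $d_j=(1-o(1))n_j$, there are at most $B_{n'}$ such digits, for some $n'=(1+o(1))n$. Hence $R_n^*\le B_{n'}\ln2=k\ln\lambda_{n'}+O(1)$. ∎

## References

[1] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, pp. 1564–1599, 1999.

[2] A. Xu and M. Raginsky, "Information-theoretic lower bounds on Bayes risk in decentralized estimation," *IEEE Trans. Inform. Theory*, vol. 63, pp. 1580–1600, 2017.

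[3] A. R. Esposito, A. Vandenbroucque, and M. Gastpar, "Lower bounds on the Bayesian risk via information measures," *J. Mach. Learn. Res.*, vol. 25, 2024.

[4] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, 1984.

[5] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Trans. Inform. Theory*, vol. 41, pp. 714–722, 1995.

[6] A. Barron and N. Hengartner, "Information theory and superefficiency," *Ann. Statist.*, vol. 26, pp. 1800–1825, 1998.

[7] N. Merhav, "Bounds on achievable convergence rates of parameter estimators via universal coding," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1210–1215, 1994.

[8] Ł. Dębowski, "Is natural language a perigraphic process? The theorem about facts and words revisited," *Entropy*, vol. 20, art. 85, 2018; arXiv:1706.04432.

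[9] J. Ziv, "The behavior of analog communication systems," *IEEE Trans. Inform. Theory*, vol. IT-16, pp. 587–594, 1970.

[10] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inform. Theory*, vol. 52, pp. 3778–3788, 2006.

[11] M. Taherzadeh and A. K. Khandani, "Robust joint source-channel coding for delay-limited applications," arXiv:0805.4023, 2008.

[12] E. Köken and E. Tuncel, "On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile," in *Proc. IEEE Int. Symp. Inform. Theory*, 2017.

[13] is cited together with [12] and refers to that entry's companion topic as follows: the priority encoding work cited as [12] in the text is A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1737–1744, 1996, and the work cited as [13] in the text is that of Köken and Tuncel listed directly above.

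[14] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inform. Theory*, vol. 55, pp. 358–373, 2009.

[15] P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inform. Theory*, vol. 39, pp. 520–524, 1993.

[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inform. Contr.*, vol. 10, pp. 65–103 and 522–552, 1967.

[17] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory Comput.*, vol. 5, pp. 141–172, 2009.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, vol. IT-32, pp. 445–446, 1986.

[19] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, pp. 107–113, 1990.

[20] V. M. Blinovsky, "New approach to estimation of the decoding error probability," *Probl. Inform. Transm.*, vol. 38, pp. 16–19, 2002.

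[21] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, pp. 175–186, 1987.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[23] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[24] K. Jacobs and M. Keane, "0-1-sequences of Toeplitz type," *Z. Wahrsch. Verw. Gebiete*, vol. 13, pp. 123–131, 1969.
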